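# Abstraction Hierarchies and Horizon-Free Approximate Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dearden and Boutilier observed that policy iteration can be accelerated by seeding it with the solutions of more abstract Markov decision processes (MDPs), but could not say which abstractions would help. We describe a hierarchy for which seeding, in a damped form of policy iteration, comes with a guarantee. Its levels keep all states and delete low-order bits from the *exponents* of the transition probabilities.

Consider an explicitly given MDP with $m$ state-action pairs, floating-point data, and nonnegative rewards or nonnegative costs. We find a deterministic policy with relative error at most $\varepsilon$ at every state, using a number of arithmetic operations polynomial in $m$ and $\log(1/\varepsilon)$. This number depends neither on the discount factor nor on how small the probabilities are. The result extends to average reward, and it implies that approximating the value of a zero-sum concurrent stochastic game with limit-average payoff is in TFNP. We also give a horizon-free error bound for state abstractions that preserve probabilities and rewards up to small factors. We do not obtain an exact strongly polynomial algorithm.

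**Keywords:** Planning, Markov decision processes, abstraction, approximation, policy iteration, stochastic games

## 1 Introduction

The cost of solving an MDP has two sources. One is the number of states. The other is the length of time over which decisions matter, measured by the horizon $1/(1-\beta)$ for a discount factor $\beta$, or by the rarity of important transitions.

Dearden and Boutilier [6] attack the first source by deleting atoms from the problem description. They also propose solving a sequence of increasingly detailed problems, with each solution seeding policy iteration on the next. Their experiments show substantial savings, but they have no means of predicting which sequence to use. A further difficulty appears when an abstraction alters transition probabilities: their *a priori* bound on the loss per stage then grows with the horizon.

In this paper we show that seeding through a suitable hierarchy removes the second source of cost altogether, provided that a small relative error is acceptable.

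It is useful to recall what is known about this cost. Value iteration and policy iteration have bounds polynomial in the horizon [18, 24]. Without a bound on the horizon, Howard's policy iteration can take exponentially many steps [8, 14]. Interior-point methods reduce the dependence to powers of $\log(1/(1-\beta))$ [5]. Polynomial bounds free of $\beta$ are known for deterministic MDPs [21], while general pivoting methods give superpolynomial bounds [19]. To our knowledge, no polynomial bound free of both the discount factor and the probabilities was known for general MDPs, even for constant relative error.

Our main result, Theorem 4.2, gives such a bound for explicitly given MDPs with nonnegative rewards or nonnegative costs. Its key features are:

(a) the number of arithmetic operations is polynomial in the number of state-action pairs and in $\log(1/\varepsilon)$;

(b) the error is relative, and one deterministic policy achieves it at every state; and

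(c) the bit complexity is polynomial in the length of a floating-point description, which can specify doubly exponentially small probabilities.

Guarantees of type (a) are called strongly polynomial in the literature on approximate matrix scaling [17]. Feature (c) has a consequence for ordinary rational inputs. Good strategies in concurrent stochastic games can require doubly exponentially small probabilities, and earlier algorithms use an NP oracle to find best responses to them [3, 10]. We remove that oracle.

The idea is simple. Taking the square root of every probability roughly takes the square root of the horizon. It also roughly takes the square root of the number of times each action is used, provided that we take square roots of the policy's own probabilities as well. A good randomized policy for the coarser problem can therefore be *squared* to seed the finer one. The seed is wrong by a factor that depends only on the size of the MDP, and polynomially many improvement steps repair it.

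Several ingredients are borrowed. Revealing data one bit at a time is the scaling method of network optimization [7]. Our progress measure is a logarithmic barrier, as in interior-point methods [16]. Small policy updates, and the identity used to analyze them, come from conservative policy iteration [15]. Stable evaluation of a *fixed* policy is due to [10, 12, 20], and we shorten the hierarchy with a theorem of Frank and Tardos [9]. Order-of-magnitude models [2] and multiscale seeding [4] have also been proposed for MDPs. What we add is the scaling of exponents together with the squaring of policies.

In Section 2 we describe MDPs in a form suited to this operation. Section 3 constructs and solves the hierarchy. Section 4 derives the main theorem and its consequences. In Section 5 we return to inexact state abstraction, and Section 6 discusses limitations and open problems.

## 2 Markov Decision Processes and their Representation

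### 2.1 Markov Decision Processes

Let $S$ be a set of $n$ states, and let $0$ be an additional node representing termination. Each state $s$ has a nonempty set $I_s$ of *choices*, or state-action pairs. Their disjoint union $I$ has size $m\ge2$, and $s(i)$ denotes the state of choice $i$.

A choice $i$ has a reward $r_i\ge0$ and *rates* $p_i(t)\ge0$ for $t\in S\cup\{0\}$, with $p_i(s(i))=0$ and $p_i(0)>0$. Put $d_i=\sum_t p_i(t)$. A deterministic policy $\pi$ selects one choice at each state. Its value is the unique solution of

$$d_iV_\pi(s)=r_i+\sum_{t\in S}p_i(t)V_\pi(t),\qquad i=\pi(s). \tag{1}$$

A discounted MDP has this form. For $i=(s,a)$, take $p_i(0)=1-\beta$ and $p_i(t)=\beta\Pr(t\mid a,s)$ for states $t\ne s$. Conversely, dividing (1) by $d_i$ gives an MDP in which each choice has its own discount factor below one. Rates need not be normalized, so they may be rounded freely.

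We consider both maximizing $V_\pi$ and minimizing it. In the latter case the $r_i$ are costs. In either case some deterministic policy attains the optimal value $V^*$ at all states. We call $\pi$ *$\varepsilon$-optimal* if

$$|V_\pi(s)-V^*(s)|\le\varepsilon V^*(s)\quad\text{for all }s.$$

Numbers are given in floating point, as an integer times a power of two whose exponent is written in binary. An *operation* is an integer addition, subtraction, multiplication, rounded division or comparison, or the extraction of the exponent and leading bits of a number. Lemma 2.2 shows that only $O(\log(n/\varepsilon))$ leading bits of each input matter. Rational inputs can therefore be rounded to this form.

### 2.2 Representing Policies by Flows

Fix positive starting weights $\mu(s)$. A *weighting* is a vector $w\in\mathbb R_{\ge0}^I$ with positive total on each $I_s$. It represents a randomized policy, and a deterministic policy is represented by its indicator vector. Define a strongly connected weighted graph on $S\cup\{0\}$ by

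$$Q(s,t)=\sum_{i\in I_s}w_ip_i(t),\qquad Q(0,t)=\mu(t).$$

Let $\xi$ be the stationary measure of the chain with these rates, normalized by $\xi(0)=1$. The *flow* of $w$ is $x_i=w_i\xi(s(i))$. The balance equations read

$$\sum_{i\in I_s}d_ix_i-\sum_{i\in I}p_i(s)x_i=\mu(s)\qquad(s\in S). \tag{2}$$

Write $p(0)$ for the vector of termination rates. Summing (2) gives the first identity below. For a deterministic policy, multiplying (1) by $x_i$ and summing gives the second:

$$p(0)\cdot x=\sum_s\mu(s),\qquad r\cdot x=\mu\cdot V_\pi. \tag{3}$$

The Markov chain tree theorem [1] states that $\xi(s)=T_s/T_0$. Here $T_v$ is the sum, over spanning trees directed toward $v$, of the product of $Q$ over the edges of the tree. Hence $x$ is proportional to the vector

$$u_i=w_iT_{s(i)}.$$

To treat rewards and costs together, take a positive vector $b$ and a nonnegative, nonzero vector $c$. Set

$$z(w)=\frac{x}{b\cdot x}=\frac{u}{b\cdot u},$$

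and let $Z$ be the set of all $z(w)$. The *ratio problem* is to maximize $c\cdot z$ over $Z$. By (3), taking $(c,b)=(r,p(0))$ maximizes $\mu\cdot V_\pi$. If $r>0$, taking $(c,b)=(p(0),r)$ minimizes it. The nonzero entries of $p$, $\mu$ and $b$ will be called the *data* of the ratio problem.

**Lemma 2.1** *(a) Each $u_i$, and also $b\cdot u$, is a sum of at most $m^{2n}$ monomials. Each monomial is a product of exactly one weight from every $I_s$ and at most $n+1$ data.*

*(b) Scaling all weights at one state does not change $z(w)$. The set $Z$ is convex, and $z(y)=y$ for every $y\in Z$.*

**Proof** A monomial of $T_s$ selects an edge out of $0$, and a choice and an edge at each state other than $s$. There are at most $n(mn)^{n-1}\le m^{2n-1}$ such selections. The factor $w_i$ supplies the missing weight at $s(i)$. This proves (a) and the first claim of (b).

Since $\mu>0$, every nonnegative solution $x$ of (2) is a weighting. It is its own flow, with $\xi\equiv1$. Thus the flows form a convex set, and so do their normalizations. The identity $z(y)=y$ follows by scaling. ■

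The next two facts are essentially known [10, 12, 20]. We include proofs in the form that we need.

**Lemma 2.2** *For a deterministic policy, $V_\pi(s)$ is a quotient of two sums of at most $n^n$ monomials, each a product of $n$ rates or rewards. Consequently:*

*(a) multiplying each rate and reward by a factor in $[e^{-\rho},e^\rho]$ multiplies $V_\pi(s)$ by a factor in $[e^{-2n\rho},e^{2n\rho}]$;*

*(b) if all nonzero rates and rewards lie in $[\lambda,1/\lambda]$, and $\Lambda\ge n^n\lambda^{-2n}$, then $V_\pi(s)$ is zero or lies in $[1/\Lambda,\Lambda]$.*

**Proof** Let $\mu$ tend to the indicator of $s$ in the identity $\mu\cdot V_\pi=\sum_t r_{\pi(t)}T_t/T_0$. The denominator is positive and does not involve $\mu$. Each of its monomials has $n$ rates. Each surviving monomial of the numerator has one reward and $n-1$ rates. Both sums have at most $n^n$ terms, and (a) and (b) follow. ■

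**Lemma 2.3** *The vectors $z(w)$ and $V_\pi$ can be computed, with relative error $2^{-k}$ in every entry, in a number of operations polynomial in $m$ and $k$.*

**Proof** Eliminate the states one at a time. To eliminate $v$, let $d=\sum_{t\ne v}Q(v,t)$, summed over the remaining nodes. This is positive because $Q(v,0)>0$. Add $Q(s,v)Q(v,t)/d$ to $Q(s,t)$ for all other distinct remaining nodes $s,t$. Afterwards, starting from $\xi(0)=1$, recover $\xi(v)=\sum_s\xi(s)Q(s,v)/d$ in reverse order. This gives $z(w)$. With $\mu$ the indicator of $s$, it gives $V_\pi(s)=r\cdot x$.

The calculation consists of polynomially many additions, multiplications and divisions of positive numbers, say $T$ of them. Round every input and result within a factor $e^{\pm\eta}$. Each step at most doubles the largest error in a logarithm and adds $\eta$, so the final error is at most $2^{T+1}\eta$. Mantissas of $T+k+O(1)$ bits therefore suffice. Exponents grow by $O(1)$ bits per step. ■

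We refer to one such calculation as an *evaluation*.

## 3 Constructing and Solving the Hierarchy

The algorithm for the ratio problem is outlined in Figure 1. We describe its components in turn.

> 1. Construct the levels $J,J-1,\dots,0$. Give every choice weight $1$.
> 2. For $j=J,\dots,0$: run IMPROVE$(0)$ on level $j$, and then, if $j>0$, square every weight.
> 3. For $K=1,2,4,\dots$, ending with the first $K\ge3m/\varepsilon$: run IMPROVE$(K)$ on level $0$.
> 4. Make the policy deterministic, one state at a time.
>
> Figure 1: Solving the ratio problem through an abstraction hierarchy

### 3.1 Constructing the Abstract MDPs

**Definition 3.1** For $j\ge1$, *level $j$* is obtained by replacing each datum $x$ with

$$x^{[j]}=2^{\lfloor2^{-j}\log_2x\rfloor}.$$

Level $0$ is the original problem. The *height* $J$ is the least positive integer such that $|\log_2x|<2^J$ for all data $x$.

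Thus level $j$ discards the mantissa and the last $j$ bits of the exponent. Unlike the abstractions of [6], it merges no states. What it merges are probabilities of similar orders of magnitude. At level $J$ all data equal $1/2$ or $1$. If the original data lie in $[\lambda,1/\lambda]$, the height is about $\log_2\log_2(1/\lambda)$.

Let $z^{[j]}$ denote the map $z$ at level $j$, let $w^2$ be the entrywise square of $w$, and put

$$\Gamma=4^{n+1}m^{2n}.$$

**Lemma 3.1** *For every positive weighting $w$, every $j\ge1$ and every choice $i$,*

$$\Gamma^{-1}\le\frac{z_i^{[j-1]}(w^2)}{z_i^{[j]}(w)^2}\le\Gamma.$$

**Proof** Each datum at level $j-1$ is between $1$ and $4$ times the square of its value at level $j$. Hence each monomial of Lemma 2.1, taken at level $j-1$ with weights $w^2$, is between $1$ and $4^{n+1}$ times the square of the corresponding monomial at level $j$ with weights $w$.

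For $M$ nonnegative numbers, the sum of the squares is between $1/M$ and $1$ times the square of the sum. So each of $u_i$ and $b\cdot u$ at the finer level is between $m^{-2n}$ and $4^{n+1}$ times the square of its coarser value. Dividing gives the result. ■

The constant $\Gamma$ is large, but it does not involve the data, and we will pay only for its logarithm.

### 3.2 Solution of Abstract MDPs

A useful seed must prepare for every part of the finer problem. We therefore seek a policy that uses all choices heavily, and introduce the objective afterwards. For $K\ge0$, define

$$F_K(z)=\sum_{i\in I}\ln z_i+K\ln(c\cdot z).$$

For a positive weighting $w$, let $\mathit{gap}_K(w)$ be the supremum of $F_K(z(w'))-F_K(z(w))$ over positive weightings $w'$. Put $h=1/(16m)$.

> 1. For each choice $k$, let $\Delta_k$ be the change in $F_K$ caused by multiplying $w_k$ by $1+h$. Estimate it to within $1/(200m)$.
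> 2. If some estimate is at least $1/(100m)$, make that one change and return to Step 1. Otherwise stop.
>
> Figure 2: The procedure IMPROVE$(K)$

This is a damped form of policy iteration. It shifts some probability toward one action, where Howard's algorithm would switch actions outright.

Let $u^{(k)}$ be the part of $u$ consisting of monomials that contain $w_k$. Then $0\le u^{(k)}\le u$, and $\sum_{k\in I_s}u^{(k)}=u$ for every $s$. Define

$$\theta_k=\frac{b\cdot u^{(k)}}{b\cdot u}\in[0,1],\qquad D^{(k)}=\frac{u^{(k)}}{b\cdot u}-\theta_kz.$$

**Lemma 3.2** *Let $w$ be positive and $z=z(w)$.*

*(a) Multiplying $w_k$ by $1+h$ replaces $z$ with $z+\tau D^{(k)}$, where $\tau=h/(1+h\theta_k)$. Moreover, $|D^{(k)}_i|\le z_i$ for all $i$.*

*(b) For every $y\in Z$,*

$$y-z=\sum_k\frac{y_k}{z_k}D^{(k)}.$$

**Proof** (a) The vector $u$ becomes $u+hu^{(k)}$, and normalizing gives the formula. Both terms in the definition of $D_i^{(k)}$ lie in $[0,z_i]$.

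(b) The formula in (a) holds for all small $h$, so $D^{(k)}=\partial z/\partial\ln w_k$. For $0\le t<1$, consider the weights

$$w_k(t)=\frac{w_k}{z_k}\bigl(z_k+t(y_k-z_k)\bigr).$$

The factor $w_k/z_k$ is constant on each $I_s$. By Lemma 2.1(b), $z(w(t))=z+t(y-z)$. Differentiating at $t=0$ gives

$$y-z=\sum_k(y_k/z_k-1)D^{(k)}.$$

Finally, $\sum_{k\in I_s}D^{(k)}=0$ for every $s$. ■

**Lemma 3.3** *Started from a positive weighting $w$, IMPROVE$(K)$ makes at most $200m\cdot\mathit{gap}_K(w)$ changes. Its final point $z$ satisfies*

$$\frac12\sum_i\frac{y_i}{z_i}+K\Bigl(\frac{c\cdot y}{c\cdot z}-1\Bigr)\le m\qquad\text{for all }y\in Z, \tag{4}$$

*and its final weighting has $\mathit{gap}_K\le m$.*

**Proof** Every change increases $F_K$ by at least $1/(200m)$, which proves the first claim. When the procedure stops, $\Delta_k<3/(200m)$ for all $k$.

Let $g_k=\nabla F_K(z)\cdot D^{(k)}$. We claim that $g_k\le1/2$ at the final point. Suppose instead that $g_k>1/2$, and put

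$$\gamma_i=\frac{D^{(k)}_i}{z_i},\qquad\gamma=\frac{c\cdot D^{(k)}}{c\cdot z}.$$

All these numbers lie in $[-1,1]$, and $g_k=\sum_i\gamma_i+K\gamma$. In particular, $K\gamma^2\le K|\gamma|\le g_k+m$. We have $1/(17m)\le\tau\le1/(16m)$, and $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. Therefore

$$\begin{aligned}
\Delta_k&=\sum_i\ln(1+\tau\gamma_i)+K\ln(1+\tau\gamma)\\
&\ge\tau g_k-\tau^2(2m+g_k)\\
&\ge\tau\Bigl(\frac{15}{16}g_k-\frac18\Bigr)\ \ge\ \frac{11}{544m}\ >\ \frac3{200m}.
\end{aligned}$$

This contradiction proves the claim. By Lemma 3.2(b),

$$\sum_i\frac{y_i}{z_i}-m+K\Bigl(\frac{c\cdot y}{c\cdot z}-1\Bigr)=\nabla F_K(z)\cdot(y-z)=\sum_k\frac{y_k}{z_k}g_k\le\frac12\sum_k\frac{y_k}{z_k},$$

which is (4). Since $\ln t\le t/2$ and $\ln t\le t-1$, the left side of (4) is at least $F_K(y)-F_K(z)$. This bounds the gap. ■

Note that the progress per change does not deteriorate as $K$ grows. This is the source of the logarithmic dependence on $\varepsilon$.

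**Lemma 3.4** *For any weighting $w$ and state $s$, the point $z(w)$ is a convex combination of the points obtained by keeping one positive weight at $s$ and setting the others to zero. In particular, every linear function on $Z$ is maximized by a deterministic policy.*

**Proof** Keeping only $k\in I_s$ replaces $u$ with $u^{(k)}$, and these vectors sum to $u$. The second claim follows by treating the states in turn. ■

### 3.3 Levels of Abstraction

We can now bound the work done by the whole hierarchy.

**Theorem 3.5** *For $0<\varepsilon\le1$, the algorithm of Figure 1 returns a deterministic policy $\pi$ with*

$$(1+\varepsilon)\,c\cdot z(\pi)\ge\max_{y\in Z}c\cdot y.$$

*It makes $O(Jm^2n\log m+m^2\log(m/\varepsilon))$ changes of weight, and uses a number of operations polynomial in $m$, $J$ and $\log(1/\varepsilon)$.*

**Proof** At level $J$, unit weights give $u_i\ge2^{-n}$ and $b\cdot u\le m^{2n}$. Every $y\in Z$ at that level has $y_i\le1/b_i\le2$. The initial $\mathit{gap}_0$ is thus at most $m\ln\Gamma$.

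Suppose that $w$ has $\mathit{gap}_0\le m$ at level $j$. By Lemma 3.1, every positive weighting $v$ satisfies

$$\bigl|F_0(z^{[j-1]}(v^2))-2F_0(z^{[j]}(v))\bigr|\le m\ln\Gamma.$$

Every positive weighting is a square, so $w^2$ has $\mathit{gap}_0\le2m+2m\ln\Gamma$ at level $j-1$. By Lemma 3.3, each level takes $O(m^2n\log m)$ changes and ends with gap at most $m$.

At the end of Step 2, inequality (4) gives $y_i\le2mz_i$ for all $y\in Z$. Hence $\mathit{gap}_1\le m+\ln(2m)\le2m$. After IMPROVE$(K)$ with $K\ge1$, inequality (4) gives

$$c\cdot y\le(1+m/K)\,c\cdot z.$$

Hence $\mathit{gap}_{2K}\le m+K\ln(1+m/K)\le2m$. Each call in Step 3 therefore makes $O(m^2)$ changes, and the last leaves $c\cdot z$ within a factor $1+\varepsilon/3$ of optimal.

In Step 4 we evaluate the alternatives of Lemma 3.4 at each state and keep the best. We do this accurately enough to lose at most a factor $e^{\varepsilon/(3n)}$ per state. The total factor is at most $e^{2\varepsilon/3}\le1+\varepsilon$.

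Each pass of IMPROVE needs $m+1$ evaluations, with relative error a small constant times $1/(m(m+K))$. The logarithms required are of ratios close to $1$, and can be computed from their series. Each weight is stored exactly as an integer power of $1+h$. The integer has polynomially many bits, so repeated squaring adds only polynomially many multiplications to the calculation of Lemma 2.3. ■

A small example shows what the seeding contributes. At state $s$ the agent may continue to $t$ or quit to an absorbing state, and $t$ leads back to $s$. Take $\mu\equiv1$ and $b=p(0)$. Inequality (4) with $K=0$ requires the flow through $t$ to be within a constant factor of its maximum. The weight of quitting must then be $O(1-\beta)$ times the weight of continuing. Started from equal weights on the concrete problem, IMPROVE$(0)$ needs $\Omega(\log\frac1{1-\beta})$ changes. Seeded through the hierarchy, it needs $O(\log\log\frac1{1-\beta})$ in total.

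### 3.4 Choosing a Short Hierarchy

The height $J$ still depends on the data. To remove this dependence, we run the hierarchy on a substitute problem that ranks policies in the same way by order of magnitude. We use the following result.

**Theorem (Frank and Tardos [9])** *Given $\ell\in\mathbb Q^N$ and a positive integer $B$, one can find $\bar\ell\in\mathbb Z^N$ with $\|\bar\ell\|_\infty\le2^{4N^3}B^{N(N+2)}$ such that $\kappa\cdot\ell$ and $\kappa\cdot\bar\ell$ have the same sign for every integer vector $\kappa$ with $\|\kappa\|_1<B$. The algorithm runs in polynomial time, with a number of arithmetic operations polynomial in $N$ and $\log B$.*

**Theorem 3.6** *The guarantee of Theorem 3.5 can be achieved with a number of operations polynomial in $m$ and $\log(1/\varepsilon)$ alone.*

**Proof** Let $\ell$ list $\lfloor\log_2x\rfloor$ for the $N=O(mn)$ data $x$. Under a deterministic policy, each nonzero monomial of Lemma 2.1 is a product of at most $n+1$ data. Define its *order* to be $\kappa\cdot\ell$, where $\kappa$ counts these factors.

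If $\pi$ uses choice $i$, let $\mathit{ord}_i(\pi;\ell)$ be the largest order in $u_i$ minus the largest order in $b\cdot u$. Each of these two sums lies between $1$ and $\Gamma$ times two to the power of its largest order. Hence

$$|\log_2z_i(\pi)-\mathit{ord}_i(\pi;\ell)|\le\log_2\Gamma. \tag{5}$$

Apply the Frank–Tardos theorem with $B=4n+5$. Replacing $\ell$ by $\bar\ell$ preserves which monomials have largest order. It then preserves every comparison of $\mathit{ord}_i$ between two policies, because such a comparison involves four monomials.

Let $H=\lceil\log_2(2\Gamma^2)\rceil+1$, and form the substitute problem whose data are the entries of $2^{H\bar\ell}$. Its height is $O(N^3)$. For each choice $i$, apply Theorem 3.5 to this problem, with $\varepsilon=1$ and with $c$ the $i$th unit vector. Call the resulting policy $\pi_i$. It uses $i$, since its objective value is positive.

By (5), applied to the substitute problem, $H\cdot\mathit{ord}_i(\pi_i;\bar\ell)$ is within $1+2\log_2\Gamma<H$ of its maximum. Orders are integers, so $\pi_i$ maximizes $\mathit{ord}_i(\cdot\,;\bar\ell)$ exactly. It therefore maximizes $\mathit{ord}_i(\cdot\,;\ell)$. By (5) and Lemma 3.4, in the original problem

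$$z_i(\pi_i)\ge\Gamma^{-2}\max_{y\in Z}y_i.$$

Let $\bar z=\frac1m\sum_iz(\pi_i)$. This is a positive point of $Z$, and $z(\bar z)=\bar z$. Compute weights $w$ within a factor $2$ of $\bar z$. Every monomial contains $n$ weights, so $z(w)$ is within a factor $4^n\le\Gamma$ of $\bar z$. Thus

$$\mathit{gap}_0(w)\le m\ln(m\Gamma^3)=O(mn\log m).$$

Run IMPROVE$(0)$ on the original problem from $w$, followed by Steps 3 and 4 of Figure 1. The analysis of Theorem 3.5 applies. ■

## 4 Using the Hierarchy

### 4.1 One Policy for All States

It remains to allow zero rewards and to make the guarantee hold at every state. For the first purpose we use a simple observation.

**Lemma 4.1** *Let $\eta\le1/8$. Let $W_\pi(s)$ and $V_\pi(s)$ be nonnegative values assigned to deterministic policies. Suppose that each $W_\pi(s)$ is zero or at least $1/\Lambda$, and that*

$$|V_\pi(s)-W_\pi(s)|\le\eta\max\{W_\pi(s),1/\Lambda\}.$$

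*Then an $\eta$-optimal policy for $V$ is $4\eta$-optimal for $W$.*

**Proof** Fix $s$ and omit it from the notation. When maximizing, we may assume $W^*>0$. Then

$$W_\pi\ge V_\pi-\eta W^*\ge\bigl((1-\eta)^2-\eta\bigr)W^*\ge(1-3\eta)W^*.$$

When minimizing, we may assume $W_\pi>0$, so that $W_\pi\le\frac{1+\eta}{1-\eta}V^*$. If $W^*=0$, then $V^*\le\eta/\Lambda$ and $W_\pi<1/\Lambda$, which is impossible. Thus $V^*\le(1+\eta)W^*$, and $(1+\eta)^2/(1-\eta)\le1+4\eta$. ■

The following is our main result.

**Theorem 4.2** *Let an MDP with $m$ state-action pairs be given explicitly in floating point, with positive termination rates and with nonnegative rewards or nonnegative costs. For $0<\varepsilon\le1/2$, a deterministic $\varepsilon$-optimal policy can be found with a number of operations polynomial in $m$ and $\log(1/\varepsilon)$. The algorithm is deterministic, and its bit complexity is polynomial in the input length and $\log(1/\varepsilon)$.*

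**Proof** Put $\eta=\varepsilon/4$, and choose a power of two $\Lambda$ as in Lemma 2.2(b). Replace each zero $r_i$ by the largest power of two not exceeding $\eta/\Lambda^2$. Values are linear in $r$, and are at most $\Lambda$ when $r\equiv1$. So each value increases by at most $\eta/\Lambda$. By Lemma 4.1, it suffices to find an $\eta$-optimal policy for the new problem. Enlarge $\Lambda$ so that all values of this problem lie in $[1/\Lambda,\Lambda]$.

For each state $s$, take $\mu(s)=1$, and elsewhere let $\mu$ be the largest power of two not exceeding $1/(n\Lambda^2)$. Then every policy satisfies

$$V_\pi(s)\le\mu\cdot V_\pi\le2V_\pi(s).$$

By Theorem 3.6 and (3), we can optimize $\mu\cdot V_\pi$ within a factor $2$. Evaluating the resulting policy gives a power of two $v(s)$ within a factor $8$ of $V^*(s)$.

Finally, set $\mu(s)=1/v(s)$ for all $s$, and apply Theorem 3.6 with accuracy $\eta/(64n)$. The differences $V_\pi(s)-V^*(s)$ all have the same sign, so

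$$\sum_s\frac{|V_\pi(s)-V^*(s)|}{v(s)}\le\frac{\eta}{64n}\sum_s\frac{V^*(s)}{v(s)}\le\frac\eta8.$$

Since $v(s)\le8V^*(s)$, the policy is $\eta$-optimal.

We have made $n+1$ calls to Theorem 3.6. All mantissas and exponents have polynomial length, by their construction and by the proof of Lemma 2.3. This gives the bound on bit complexity. ■

Rewards of mixed sign in a discounted MDP can first be shifted to be nonnegative. The resulting loss per stage is at most $\varepsilon$ times the range of the rewards.

### 4.2 Average Reward

Since the termination rate does not affect the operation count, we may take it as small as we like.

**Corollary 4.3** *Theorem 4.2 also holds for long-run average reward or cost with $r\ge0$, without any assumption on the chain structure. In particular, it holds for maximizing or minimizing the probability of reaching a goal.*

**Proof** Let $W_\pi(s)$ be the average reward. Use the transition probabilities between distinct states as rates, with termination rate $\alpha\le1$ and rewards $\alpha r_i$. The resulting value is $V_\pi=\alpha(\alpha\,\mathrm{Id}+\mathrm{Id}-P_\pi)^{-1}r$, which tends to $W_\pi$ as $\alpha\to0$.

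By Lemma 2.2, $V_\pi(s)$ is a quotient of polynomials in $\alpha$ with nonnegative coefficients. Choose $\lambda$ and $\Lambda$ for the original probabilities and rewards. Every nonzero coefficient is at least $\lambda^n$, and the coefficients of either polynomial sum to at most $n^n\lambda^{-n}$.

If the two polynomials have the same lowest degree, then $W_\pi(s)\ge1/\Lambda$, and $V_\pi(s)$ is within a factor $1+\Lambda\alpha$ of it. Otherwise $W_\pi(s)=0$ and $V_\pi(s)\le\Lambda\alpha$. Take $\alpha\le\varepsilon/(4\Lambda^2)$, and apply Lemma 4.1 and Theorem 4.2. For goal probabilities, make the goals absorbing with reward $1$, and give all other states reward $0$. ■

### 4.3 Concurrent Stochastic Games

In a zero-sum concurrent stochastic game, two players choose moves simultaneously at each state. The pair of moves determines a payoff and a distribution over next states. Let $v$ be the limit-average value. Let $v_\alpha$ be the normalized discounted value, in which play stops after each stage with probability $\alpha$ and only the last payoff counts.

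We use two known facts. First, both players have optimal stationary strategies for $v_\alpha$ [22]. Second, there is a polynomial $P$ such that $\|v_\alpha-v\|_\infty\le\varepsilon$ whenever $0<\alpha\le2^{-2^{P(L)}}$, where $L$ is the binary length of the game and of $\varepsilon$ [13].

**Corollary 4.4** *Given such a game explicitly, with rational data, and given $\varepsilon$ in binary, approximating $v$ within additive error $\varepsilon$ is in TFNP. That is, a certificate of polynomial length always exists, it can be checked in polynomial time, and every accepted certificate yields such an approximation.*

**Proof** Rescale the payoffs to lie in $[1,2]$. Fix a power of two $\alpha$ as above, with an exponent of polynomial length, and much smaller than $\varepsilon/n$. A certificate gives positive floating-point weights to each player's moves at each state. It thereby defines two stationary strategies.

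Fixing the maximizer's strategy leaves an MDP for the minimizer. Its termination rate is $\alpha$. Its other rates are $1-\alpha$ times the averaged transition probabilities, and its costs are $\alpha$ times the averaged payoffs. These numbers can be computed with small relative error. By Lemma 2.2(a), Theorem 4.2 and Lemma 2.3, we can compute its optimal value $A$ within $\varepsilon$ in polynomial time. In the same way we compute the optimal value $B$ against the minimizer's strategy.

We have $A\le v_\alpha\le B$. Accept if the computed values differ by at most $6\varepsilon$ at every state. The computed $A$ is then within $8\varepsilon$ of $v$.

To see that an accepted certificate exists, start with optimal stationary strategies for $v_\alpha$. Modify each to play a uniformly random move with probability $\varepsilon\alpha$. The expected length of play is $1/\alpha$, so this weakens each guarantee by at most $\varepsilon$. All probabilities now have exponents of polynomial length. By Lemma 2.2(a), rounding them to $O(\log(n/\varepsilon))$ leading bits costs at most another $\varepsilon$. Thus $B-A\le4\varepsilon$, and the certificate is accepted. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. ■

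The best earlier bounds that we know of require an additional NP oracle, both for these games [3] and for the special case of reachability [10].

## 5 Inexact Abstraction

Theorem 4.2 requires an explicit state space. For a problem described by atoms, one would first delete atoms as in [6] and apply the theorem to the abstract MDP. We now give a condition under which the error of this first step is also independent of the horizon. The argument combines multiplicative perturbation bounds [20, 23] with optimistic and pessimistic models [11]. Only the number of *abstract* states enters the bound.

**Definition 5.1** Partition the states of a finite discounted MDP with nonnegative rewards into clusters. An MDP on the clusters, with the same actions and discount factor, is *$\rho$-accurate* if the following holds for every cluster $\tilde s$, state $s\in\tilde s$ and action $a$. The reward of $a$ at $s$, and its probability of entering each cluster other than $\tilde s$, are within a factor $e^{\pm\rho}$ of the corresponding abstract quantities.

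This condition involves no value function. In the STRIPS representation of [6], with one aspect per action, it suffices that blurring changes each reward and each reduced effect probability by at most this factor.

**Theorem 5.1** *Let a $\rho$-accurate abstraction have $n$ clusters. Let $\pi$ be the concrete policy induced by a deterministic abstract policy $\tilde\pi$ that is $\varepsilon$-optimal for maximizing reward. Then, for every discount factor and every concrete state $s$,*

$$V_\pi(s)\ge(1-\varepsilon)e^{-4n\rho}V^*(s).$$

**Proof** Form an MDP on the clusters whose choices at $\tilde s$ are the pairs $(s,a)$ with $s\in\tilde s$. Each pair carries its concrete reward and its concrete probabilities of entering the clusters. Let $U$ be the maximum value of this MDP.

Regarded as a function of concrete states, $U$ is at least its own Bellman backup, so $V^*(s)\le U(\tilde s)$. The value $U$ is attained by a deterministic policy. The rates and rewards of that policy are within $e^{\pm\rho}$ of those of an abstract policy. Lemma 2.2(a) gives $U\le e^{2n\rho}\widetilde V^*$.

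Now allow only the pairs $(s,\tilde\pi(\tilde s))$, and let $U'$ be the minimum value. The same reasoning gives

$$V_\pi(s)\ge U'(\tilde s)\ge e^{-2n\rho}\widetilde V_{\tilde\pi}(\tilde s)\ge(1-\varepsilon)e^{-2n\rho}\widetilde V^*(\tilde s).$$

Combining the two bounds proves the theorem. ■

The bound is informative when $\rho$ is of order $1/n$ or smaller, and the factor $n$ cannot be removed. Let the agent choose between two random walks, each starting $k$ steps from an absorbing goal and $k$ steps from absorbing failure. Then $n=4k+1$. In the abstract model, both walks move in each direction with probability $1/4$. In the concrete model the probabilities are $e^{\pm\rho}/4$, with $\rho\le1$, and the two walks are biased in opposite directions. An optimal abstract policy may choose the worse walk. As $\beta\to1$, it obtains a fraction $e^{-2k\rho}=e^{-(n-1)\rho/2}$ of the optimal value.

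## 6 Concluding Remarks

### 6.1 Summary

We have described a hierarchy of abstractions in which each solution provably seeds the next. The levels are obtained from the problem description without solving anything, and the work at each level depends only on the numbers of states and actions. For explicit MDPs with nonnegative rewards or costs, this yields planning to any relative accuracy with an operation count independent of the horizon.

There are three limitations. The polynomial has high degree, chiefly because of the Frank–Tardos step, and we make no claim about practical speed. The improvement rule is damped, so our results say nothing about seeding Howard's rule. Finally, the hierarchy does not reduce the number of states.

### 6.2 Future Directions

The main open question is whether the method can be made exact. An $\varepsilon$-optimal policy may err in a decision whose effect is smaller than $\varepsilon$ times the total value. One could subtract the current value function and solve again, but the resulting rewards have mixed signs, and the arguments based on sums of positive monomials no longer apply.

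It would also be valuable to combine the two kinds of abstraction more closely. At coarse levels many actions have identical rates, and exact state aggregation may become possible where it was not before. A hierarchy that restores atoms and exponent bits together might then reduce both sources of cost at once.
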